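\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathbb F}
\newcommand{\K}{\mathbb K}
\newcommand{\V}{\mathcal V}
\newcommand{\Z}{\mathcal Z}
\newcommand{\bi}{\mathbf i}
\newcommand{\one}{\mathbf 1}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Tr}{\mathrm{Tr}}

\title{Computational Boundaries for Heterogeneous Dense\\ Subhypergraph Detection from Lattice Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how dense a planted subhypergraph must be for a polynomial-time test to detect it, in heterogeneous random hypergraphs with $N$ vertices and polynomially many edges of slowly growing size. When the edge probabilities are known, counting edges is optimal among efficient tests, although a scan test can detect polynomially weaker signals. When they have an unknown rank-one form, the boundary moves by a factor $N^{1/2}$ and a spectral test attains it. No conjecture about planted cliques is used. For density ratios close to one, both lower bounds follow from near-exponential hardness of learning with errors, and hence from worst-case hardness of lattice problems. For known probabilities and somewhat larger edges, the module version of the assumption gives the whole phase diagram.
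\end{abstract}

\noindent\textit{MSC2020:} Primary 62G10; secondary 05C65, 68Q17.\\
\textit{Keywords:} computational boundary, dense subhypergraph, adaptive test, learning with errors.

\section{Introduction}

Let $A=(A_e)$ be the adjacency tensor of an $m$-uniform hypergraph on $\V=[N]$, indexed by the $m$-subsets $e$ of $\V$. Its entries are independent Bernoulli variables. Given edge probabilities $p=(p_e)$, a size $n<N$ and a density ratio $\rho>1$, consider the testing problem
\begin{equation}\label{hyp}
\begin{aligned}
H_0:\ &\PP(A_e=1)=p_e\text{ for all }e,\\
H_1:\ &\text{for some $S$ with $|S|=n$, $\PP(A_e=1)$ is $\rho p_e$ if $e\subset S$ and $p_e$ otherwise.}
\end{aligned}
\end{equation}
Write $\PP_0$ and $\PP_S$ for these laws. A test $T$ has risk
\[
\phi_N(T)=\PP_0(T=1)+\max_{|S|=n}\PP_S(T=0).
\]
It is asymptotically powerful if $\phi_N(T)\to0$ and asymptotically powerless if $\liminf\phi_N(T)\ge1$.

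Yuan and Shang \cite{YS} found a detection boundary for (\ref{hyp}) with fixed $m$, and an adaptive test for unknown rank-one $p$. Their work extends the results of \cite{AV,BCHV} for graphs. Both of their tests scan over all vertex sets of size at most $n$. This leaves open which signals can be found by a test that one can actually run.

We answer this question when $m=(\log N)^{\mu+o(1)}$ with $0<\mu<1$. Suppose that the hypergraph has about $N^a$ edges, that a fraction $N^{-b}$ of the possible edges lie in $S$, and that planting adds about $N^c$ edges. The critical values of $c$ are as follows.
\begin{center}
\begin{tabular}{l|cc}
&all tests&polynomial-time tests\\\hline
$p$ known&$\min\{a/2,\max\{1,(1+a-b)/2\}\}$&$a/2$\\
$p$ unknown of rank one, $c<a-b$&at most $(1+a-b)/2$&$(1+a)/2$
\end{tabular}
\end{center}
The main results are the lower bounds in the last column. For $c<a-b$ they hold for every $\mu$ under the learning with errors (LWE) assumption. By Regev's theorem \cite{Regev}, a better test would therefore give a subexponential quantum algorithm for lattice problems in the \emph{worst case}. The rest of the first row is proved for $\mu>2/3$ under the module LWE assumption. The boundaries are exact at the level of exponents. Our reductions need $m\to\infty$ and $n=N^{1-o(1)}$, and they do not settle the case of fixed $m$.

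Earlier sharp computational lower bounds for dense subgraphs and subtensors assume that another planted problem is hard, usually planted clique or its hypergraph version \cite{HWX,BB,LZ}. Others apply only to low-degree polynomials, as in \cite{DMW} for hypergraphs and \cite{JKTZ} for graphs with unknown degrees. Hardness of detecting a small set that spans many hyperedges is itself an assumption in \cite{ABW}. Feige \cite{Feige} and Applebaum \cite{App} obtained dense sub(hyper)graphs from satisfying assignments of random constraints, and \cite{App} treats edges of logarithmic size. Their conclusions concern approximation, not the law $\PP_S$. Lattice assumptions have given hardness for Gaussian mixtures \cite{BRST}, for sparse noisy linear equations \cite{BBTV} and for learning juntas \cite{Vardi}. The closest technique is that of Bangachev, Bresler, Tiegel and Vaikuntanathan \cite{BBTV}, from whom we take the idea of rewriting a dense LWE equation as a sparse equation on an encoded secret. We know of no earlier derivation of the computational boundary of a planted dense sub(hyper)graph model from a worst-case assumption.

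Section \ref{known} treats known $p$ and Section \ref{adaptive} treats adaptive tests. Section \ref{lemmas} contains four lemmas used in the reductions.

\section{Detection boundaries when $p$ is known}\label{known}

Write $L=\log N$, $\theta=n/N$ and $A_D=\sum_{e\subset D}A_e$. Throughout, $a,b,c>0$ and $\mu\in(0,1)$ are constants, and
\begin{gather}
m=L^{\mu+o(1)},\qquad p_{\max}/p_{\min}=N^{o(1)},\label{as1}\\
\E_0A_\V=N^{a+o(1)},\qquad \theta^m=N^{-b+o(1)},\qquad \rho-1=N^{c+b-a+o(1)}.\label{as2}
\end{gather}
Thus $\E_0A_S=N^{a-b+o(1)}$ and $\E_SA_S-\E_0A_S=N^{c+o(1)}$. We often use that $L^{O(m)}=N^{o(1)}$, that $\log(1/\theta)=L^{1-\mu+o(1)}$ and that $p_{\max}=N^{-(1+o(1))m}$. Condition (\ref{as1}) allows, for example, $p_e=\prod_{i\in e}W_i$ with $W_{\max}/W_{\min}=L^{O(1)}$.

For comparison we first record the statistical boundary. Its proof is the truncated second moment argument used in \cite{AV,BCHV,YS}.

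\begin{Theorem}\label{thm:stat}
Let $c_*=\min\{a/2,\max\{1,(1+a-b)/2\}\}$. If $c<c_*$, all tests are asymptotically powerless. If $c>c_*$, some test is asymptotically powerful. If $c>a/2$, one may take the counting test $\one\{A_\V>\E_0A_\V+L\sqrt{\E_0A_\V}\}$.
\end{Theorem}

\begin{proof}[Proof of Theorem \ref{thm:stat}]
The last claim follows from Chebyshev's inequality. By Bernstein's inequality and a union bound, with $\PP_0$-probability $1-o(1)$ all $D\subset\V$ satisfy $A_D\le\E_0A_D+C(\sqrt{N\E_0A_D}+N)$, where $C$ is an absolute constant. If $c>\max\{1,(1+a-b)/2\}$, then $D=S$ violates this with $\PP_S$-probability $1-o(1)$.

Now let $c<c_*$ and choose $S$ uniformly. Under $\PP_S$ the hypergraph is the union of a null hypergraph and a set $H$ which contains each $e\subset S$ independently with probability $(\rho-1)p_e/(1-p_e)$. Let
\[
\widetilde L=\E_{S,H}\Big[\one\{|H|\le2\E(|H|\mid S)\}\prod_{e\in H}A_e/p_e\Big].
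\]
Then $\E_0\widetilde L\to1$. Given two independent sets $S,S'$, their contribution to $\E_0\widetilde L^2$ is the truncated mean of $\prod_{e\in H\cap H'}p_e^{-1}$. It is at most
\[
\min\big\{\exp(2(\rho-1)^2\E_0A_{S\cap S'}),\ \exp(N^{c+o(1)})\big\}.
\]
If $|S\cap S'|\le2\theta n$, this is at most $\exp(N^{2c-a+o(1)})=1+o(1)$. Otherwise it is at most $\exp(N^{\min\{2c-a+b,c\}+o(1)})$, and $\min\{2c-a+b,c\}<1$. The second case has probability at most $e^{-\theta n/3}=\exp(-N^{1-o(1)})$. Hence $\E_0\widetilde L^2\le1+o(1)$, and the likelihood ratio tends to one in mean.
\end{proof}

A test is \emph{efficient} if it is a randomized algorithm that reads the list of edges and uses time and advice $N^{O(1)}$. We assume that $e\mapsto p_e$ is computable in the same sense.

We now state the lattice assumptions. Let $\nu$ be a power of two, $R=\mathbb Z[X]/(X^\nu+1)$, $q$ a prime, $r\ge1$ and $d=\nu r$. An \emph{error law} $\mathcal D$ is a law on $R$, samplable in time $d^{O(1)}$, under which all coefficients are at most $d^2$ in absolute value. An algorithm may request samples $(\mathbf v,y)\in(R/qR)^r\times R/qR$. On \emph{uniform input} these are independent and uniform. On \emph{LWE input} a secret $s\sim\mathcal D^r$ is drawn once. Each sample then has a fresh uniform $\mathbf v$ and $y=\langle\mathbf v,s\rangle+\varepsilon$, with a fresh $\varepsilon\sim\mathcal D$.

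Call a family of parameters $(\nu,r,q)$ \emph{hard} if error laws can be chosen with the following property. For every $\sigma<1$, algorithms with time and advice $\exp\{(d/\log q)^\sigma\}$ distinguish the two inputs with advantage $o(1)$, along every sequence in the family with $d\to\infty$.
\begin{description}
\item[Assumption 1 (LWE).] The family with $\nu=1$ and $10d^2\le q\le d^5$ is hard.
\item[Assumption 2 (module LWE).] The family with any $\nu$ and $10d^2\le q\le\exp(d^{1/4})$ is hard.
\end{description}
Take a rounded Gaussian error law of width $d$. By \cite{Regev}, and \cite{ACPS} for the short secret, Assumption 1 holds unless the following is true for some $\sigma<1$: in infinitely many dimensions $d$, quantum circuits of size $\exp(d^\sigma)$ solve GapSVP and SIVP within a fixed polynomial factor on every lattice. The best known algorithms take time $2^{\Theta(d)}$. Module LWE is the standard structured version, related to worst-case module lattices in \cite{LS}. The best known attacks on it cost $\exp\{\Omega(d/\log q)\}$.

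\begin{Theorem}\label{thm:main}
Let $c<a/2$. All efficient tests are asymptotically powerless in each of the following cases:
\begin{enumerate}
\item[(i)] $c<a-b$ and Assumption 1 holds;
\item[(ii)] $\mu>2/3$ and Assumption 2 holds.
\end{enumerate}
\end{Theorem}

Part (ii) places no restriction on $\rho$. Together with Theorem \ref{thm:stat}, it shows that detection is impossible for $c<c_*$, possible but hard for $c_*<c<a/2$, and easy for $c>a/2$. For instance, if $b\ge a-1$ then $N^{1.01}$ planted edges can be detected, however large $a$ is, while efficient tests need $N^{a/2-o(1)}$.

All our reductions run in time $N^{O(1)}$ and have $d/\log q\ge L^{1+\Omega(1)}$, so they fall within the time allowed by the assumptions. Real numbers are kept to $N$ significant bits, and random running times are cut off at a large polynomial. The resulting errors are negligible. The reductions share three devices.

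\medskip\noindent\textit{Poisson hypergraphs.}
For $f\ge0$, let $\Poi(f)$ be the law of independent Poisson counts with means $p_ef(e)$. A test is applied to the edges with positive count. A function of ordered tuples $\bi=(i_1,\dots,i_m)$ defines a function of $e$ by averaging over orderings. The formula for the Hellinger affinity gives
\begin{equation}\label{hell}
\TV(\Poi(f),\Poi(g))^2\le\sum_ep_e(\sqrt f-\sqrt g)^2\le\sum_ep_e\min\{|f-g|,(f-g)^2/g\}.
\end{equation}
Put
\[
\lambda=(\rho-1)\theta^m=N^{c-a+o(1)},\qquad F_S(e)=\theta^{-m}\one\{e\subset S\}.
\]
Then $\PP_0$ and $\PP_S$ are within $\rho^2\sum_ep_e^2=o(1)$ in total variation of $\Poi(1)$ and $\Poi(1+\lambda F_S)$.

\medskip\noindent\textit{Types and trials.}
Each vertex $i$ receives a type $\tau_i$ from a law $\Pi$ whose atoms are at least $N^{-1/2}$. The assignment is \emph{regular} if each type $\tau$ is held by at most $4N\Pi(\tau)$ vertices. Independent types are regular, even with 2 in place of 4, except with probability $\exp(-N^{\Omega(1)})$. Exceptions of this size affect none of our estimates, and we discard them. For a regular assignment and a function $g\ge0$ of $m$ types,
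\begin{equation}\label{mass}
\sum_ep_eg(e)\le p_{\max}\frac{(4N)^m}{m!}\E_{\Pi^{\otimes m}}g=N^{a+o(1)}\E_{\Pi^{\otimes m}}g.
\end{equation}
A \emph{trial} is a polynomial-time procedure which uses fresh input samples and either aborts or proposes $m$ types. For any tuple $\bi$ with those types it can then compute a weight $w(\bi)\in[0,N^{O(1)}]$. Its \emph{intensity} is
\[
f(\bi)=\frac{\E[w(\bi)\one\{\text{the proposal is }(\tau_{i_1},\dots,\tau_{i_m})\}]}{\Pi(\tau_{i_1})\cdots\Pi(\tau_{i_m})}.
\]
By Lemma \ref{lem:sample}, a trial lets us sample from $\Poi(f)$ without knowing $f$.

\medskip\noindent\textit{Windows.}
Vertex $i$ will have a \emph{label} $\xi_i$ in a field of size $Q\ge1/\theta$, determined by its type and the secret. It also receives an independent random subset $\Gamma_i$ of that field, its \emph{window}. With probability $1/2$ the window is empty. Otherwise it is a uniform subset of size $\lfloor2\theta Q\rfloor$ or $\lceil2\theta Q\rceil$, with mean size $2\theta Q$. Thus $|\Gamma_i|\le3\theta Q$. The planted set is
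\[
S=\{i:\xi_i\in\Gamma_i\}.
\]
It contains each vertex independently with probability $\theta$, and it is independent of the types and the secret. The reduction knows the types and windows but not $S$. Lemma \ref{lem:dist} handles the requirement $|S|=n$.

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Suppose that an efficient test has risk at most $1-\eta$ along a subsequence, with $\eta>0$ fixed. Then
\begin{equation}\label{gap}
\PP_S(T=1)\ge\PP_0(T=1)+\eta\quad\text{whenever }|S|=n.
\end{equation}
Fix a small $\delta>0$ and a prime $q\in[L^5,2L^5]$. Let $\F$ be the smallest extension of $\F_q$ of size $Q\ge1/\theta$, so that $Q^m=N^{b+o(1)}$. Let $\K$ be an extension of $\F$ of size $K=N^{\delta+o(1)}$. Set
\[
t=\lfloor\delta m\rfloor,\qquad d=t\log_qK=L^{1+\mu+o(1)}.
\]
Then $10d^2\le q\le d^5$. Identify the secret $s\in\F_q^d$ with a polynomial over $\K$ of degree less than $t$. Give vertex $i$ a uniform type $(x_i,\alpha_i)\in\K^2$, the label $\xi_i=\Tr_{\K/\F}(\alpha_is(x_i))$, and a window in $\F$. Let $\psi(z)=\exp(2\pi\sqrt{-1}\,\Tr_{\F/\F_q}(z)/q)$.

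\smallskip\noindent\textit{Step 1: planting characters of high order.}
Let $f_0(\bi)\in[1/2,2]$ and $h(\bi,\gamma)$, $\gamma\in\F^m$, be efficiently computable without $s$, with $|h|\le N^{o(1)}$. Suppose that
\[
H(\bi)=\sum_{\gamma:\,|\mathrm{supp}\,\gamma|\ge2t}h(\bi,\gamma)\,\psi\Big(\sum_u\gamma_u\xi_{i_u}\Big)
\]
is real. We claim that for every regular assignment there is a polynomial-time sampler whose output law is
\begin{equation}\label{claim}
\Poi(f_0)\text{ on uniform input},\qquad \text{within $o(1)$ of }\Poi(f_0+\lambda H)\text{ on LWE input.}
\end{equation}

A trial draws $x\in\K^m$ and $\gamma\in\F^m$ uniformly. Suppose first that $|\mathrm{supp}\,\gamma|\ge2t$ and that $x$ has at least $m-t$ distinct entries. Consider the $\F_q$-linear map sending $\alpha\in\K^m$ to the functional
\[
s\longmapsto\sum_u\Tr_{\K/\F_q}(\gamma_u\alpha_us(x_u)).
\]
This map is onto, since a polynomial killed by all these functionals has at least $t$ distinct roots. Take a sample $(\mathbf v,y)$ and choose $\alpha$ uniformly among the preimages of $\langle\mathbf v,\cdot\rangle$. Then $\alpha$ is uniform. Put
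\[
Z=e^{2\pi\sqrt{-1}\,y/q}\big/\E_{\mathcal D}\,e^{2\pi\sqrt{-1}\,\varepsilon/q}.
\]
We have $|Z|\le2$ because $|\varepsilon|\le q/10$. For all other $(x,\gamma)$, draw $\alpha$ uniformly and put $Z=0$. The trial proposes the types $(x_u,\alpha_u)_{u\le m}$ with weight
\[
w(\bi)=f_0(\bi)+\lambda Q^m\,\mathrm{Re}\{Zh(\bi,\gamma)\}.
\]
This is nonnegative, since $\lambda Q^m=N^{c-a+b+o(1)}$ and $c<a-b$.

Condition on $(x,\gamma,\alpha)$. On uniform input $Z$ has mean zero, so the intensity is $f_0$. On LWE input, whenever a sample was used, $Z$ has mean $\psi(\sum_u\gamma_u\xi_{i_u})$. The intensity is then $f_0+\lambda H$, except on tuples with fewer than $m-t$ distinct points, where the error is at most one. Such $x$ have probability at most $2^m(m/K)^t=N^{-\omega(1)}$. So (\ref{hell}) and (\ref{mass}) prove (\ref{claim}).

\smallskip\noindent\textit{Step 2: the remaining characters are negligible.}
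Expand
\begin{equation}\label{fourier}
\theta^{-1}\one\{z\in\Gamma_i\}=\sum_{\gamma\in\F}h_i(\gamma)\psi(\gamma z),\qquad |h_i(\gamma)|\le\frac{|\Gamma_i|}{\theta Q}\le3.
\end{equation}
Take $f_0=1$ and $h(\bi,\gamma)=\prod_uh_{i_u}(\gamma_u)$. Then $F_S-H$ is the sum over $\gamma$ with support smaller than $2t$. Hence $|F_S-H|\le6^mQ^{2t}=N^{2b\delta+o(1)}$, and
\[
\TV(\Poi(1+\lambda H),\Poi(1+\lambda F_S))^2\le N^{2c-a+4b\delta+o(1)}=o(1)
\]
for small $\delta$. The output law is therefore within $o(1)$ of $\PP_0$ on uniform input, and of $\PP_S$ on LWE input. By (\ref{gap}) and Lemma \ref{lem:dist}, this contradicts Assumption 1.
\end{proof}

For polynomially large $\rho$ the weights above can be negative, and we need a different construction. Lemma \ref{lem:crt} splits a module LWE sample into components modulo several primes. A correct guess of its error reveals the labels of all components at once, while a wrong guess reveals very few. This plants edges whose vertices are well spread among the primes. Random edges violate that condition too often to be ignored. We therefore use the lemma twice, first to hide a coloring under which \emph{every} edge is well spread.

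\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Assume (\ref{gap}). Since $\mu>2/3$, we can fix $\mu'$ with $2(1+\mu)/5<\mu'<\mu$. Put
\[
t=\lceil L^{\mu'}\rceil,\qquad k=\lceil100m/t\rceil,\qquad P_1=\exp(L\log L/t),\qquad P_2=1/\theta.
\]
Let $\nu_1$ and $\nu_2$ be the largest powers of two not exceeding $t/\log^2L$ and $L/(t\log^2L)$. For $j=1,2$ let
\[
r_j=\lfloor L/(10\log P_j)\rfloor,\qquad d_j=\nu_jr_j,\qquad \Lambda_j=(11d_j^5)^{\nu_j}.
\]
Let $q_1$ and $q_2$ be the least primes above $(2P_1)^{m/\nu_1}$ and $\max\{10d_2^2,(2P_2)^{k/\nu_2}\}$. Then
\[
\begin{array}{lll}
d_1=L^{2\mu'+o(1)},&\log q_1=L^{1+\mu-2\mu'+o(1)},&\Lambda_1=e^{o(t)},\\[2pt]
d_2=L^{1+\mu-\mu'+o(1)},&\log q_2=L^{o(1)},&\Lambda_2^t=N^{o(1)}.
\end{array}
\]
By the choice of $\mu'$, both parameter sets are covered by Assumption 2 and satisfy $d_j/\log q_j\ge L^{1+\Omega(1)}$. Let $\mathcal P_j$ be the set of primes $\ell\equiv1\pmod{2\nu_j}$ in $[P_j,2P_j]$. As $\nu_j\le(\log P_j)^{O(1)}$, the Siegel--Walfisz theorem gives $|\mathcal P_j|\sim P_j/(\nu_j\log P_j)$. For each such $\ell$, fix a root $\zeta_\ell$ of $X^{\nu_j}+1$ modulo $\ell$. Call the two secrets $s_1$ and $s_2$.

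\smallskip\noindent\textit{Step 1: a hidden balanced coloring.}
Let $\Pi_1$ be the law of $(\ell,\alpha,y)$, where $\ell$ is uniform in $\mathcal P_1$ and $(\alpha,y)$ is uniform in $\F_\ell^{r_1}\times\F_\ell$. Its atoms are at least $N^{-1/10-o(1)}$. The color of an element of $\F_\ell$ is its least nonnegative representative, reduced modulo $k$. The color of the type $(\ell,\alpha,y)$ is that of $y-\langle\alpha,s_1(\zeta_\ell)\rangle$.

Define a trial $\mathcal G$ as follows. Draw $\ell_1,\dots,\ell_m$ independently from $\mathcal P_1$, and let $I$ be the set of positions where a prime occurs for the first time. Abort if $|I|<m-t$. This has probability at most $2^m(m/|\mathcal P_1|)^t=N^{-\omega(1)}$. Otherwise apply Lemma \ref{lem:crt} to the primes in $I$, obtaining $(\alpha_u,y_u)_{u\in I}$ and a list $\Z$ of possible errors.

Next find $v\in\prod_{u\in I}\F_{\ell_u}$ such that, for every $z\in\Z$, no color occurs $t$ times among the entries of $v+z$. A uniform $v$ fails with probability at most
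\[
\Lambda_1k\binom mt(2/k)^t\le\Lambda_1ke^{-2t}=o(1),
\]
so $v$ is found by random search, independently of the sample. Propose $(\ell_u,\alpha_u,y_u+v_u)$ for $u\in I$, and complete the other types uniformly.

Let $g$ be the density of the proposal with respect to $\Pi_1^{\otimes m}$. On uniform input, $g$ is the indicator of not aborting. On LWE input, Lemma \ref{lem:crt}(b) shows that each color occurs at most $2t$ times in every proposal.

Draw independent types from $\Pi_1$ and a uniform set $S$ of size $n$. Using the weights $1$ and $1+\lambda F_S$, we can sample from $\Poi(g)$ and $\Poi(g(1+\lambda F_S))$. On uniform input these laws are within $o(1)$ of $\PP_0$ and $\PP_S$, by (\ref{hell}) and (\ref{mass}). By Assumption 2, the average rejection probability of $T$ under each of them changes by $o(1)$ on passing to LWE input. Hence we can fix, as advice, a secret $s_1$ and an assignment with type counts at most $2N\Pi_1(\tau)$ such that
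\begin{equation}\label{gap2}
\E_{|S|=n}\Poi\big(g(1+\lambda F_S)\big)(T=1)\ge\Poi(g)(T=1)+\eta/2.
\end{equation}
From now on we know all colors, and we run $\mathcal G$ on samples that we generate ourselves.

\smallskip\noindent\textit{Step 2: planting an unknown set.}
Fix distinct primes $\ell'_1,\dots,\ell'_k\in\mathcal P_2$, one for each color. Append to the type of a vertex $i$ of color $j$ a uniform $\alpha'_i\in\F_{\ell'_j}^{r_2}$. Give it the label $\xi_i=\langle\alpha_i',s_2(\zeta_{\ell'_j})\rangle$ and a window in $\F_{\ell'_j}$. The enlarged types have atoms at least $N^{-1/5-o(1)}$, and the assignment is regular except with probability $\exp(-N^{\Omega(1)})$.

A trial first runs $\mathcal G$. It then applies Lemma \ref{lem:crt}, with the primes $\ell_1',\dots,\ell_k'$, to $2t$ input samples. From each of the $2t$ vectors $y$ it subtracts an independent uniform element of the new list $\Z$. For each color $j$ this gives a $2t\times(r_2+1)$ matrix over $\F_{\ell'_j}$ with rows $(\alpha,y)$. Multiply it on the left by an independent uniform invertible matrix $M_j$. Assign distinct rows, in order, to the positions of color $j$; there are at most $2t$ such positions. If position $u$ receives the row $(\alpha'_u,y'_u)$, append $\alpha_u'$ to its proposed type. The weight is
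\[
w(\bi)=1+\lambda|\Z|^{2t}\prod_{u=1}^m\theta^{-1}\one\{y'_u\in\Gamma_{i_u}\}.
\]

On both inputs the $\alpha'_u$ are independent and uniform. On uniform input so are the $y'_u$, independently of the $\alpha'_u$. The intensity is then $g(1+\lambda J_0)$ with $0\le J_0\le\Lambda_2^{2t}3^m=N^{o(1)}$.

On LWE input, let $E$ be the $2t\times k$ array of errors left after the subtraction. Given the samples, $E=0$ has probability exactly $|\Z|^{-2t}$, and any other value has at most this probability. If $E=0$ then $y'_u=\xi_{i_u}$ for all $u$. This event therefore contributes exactly $g\lambda F_S$ to the intensity.

Consider one of the at most $\Lambda_2^{4t}$ nonzero values of $E$, and let $U$ be its set of zero columns. Some row is the difference of two distinct elements of $\Z$. By Lemma \ref{lem:crt}(c),
\[
\theta^{-|U|}\le\prod_{j\in U}\ell'_j\le\Lambda_2.
\]
So positions with colors in $U$ contribute a factor at most $\Lambda_2^{2t}$ to the product in $w$. For $j\notin U$, multiplying this fixed column by $M_j$ gives a uniform nonzero vector, whose law is at most twice the uniform law. Moreover the matrices $M_j$ are independent of the proposed types. The remaining positions thus contribute at most $2^k3^m$ on average. We conclude that the intensity is
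\[
g(1+\lambda F_S+\lambda J_1),\qquad 0\le J_1\le\Lambda_2^{6t}2^k3^m=N^{o(1)}.
\]

By (\ref{hell}) and (\ref{mass}), deleting $J_0$ or $J_1$ moves the law by a squared total variation distance of at most
\[
\lambda^2N^{o(1)}\sum_ep_eg(e)\le N^{2c-a+o(1)}=o(1).
\]
So the output law is within $o(1)$ of $\Poi(g)$ on uniform input, and of $\Poi(g(1+\lambda F_S))$ on LWE input. Given $|S|=n$, the set $S$ is uniform. Now (\ref{gap2}) and Lemma \ref{lem:dist} contradict Assumption 2.
\end{proof}

\section{Adaptive tests}\label{adaptive}

As in \cite{BCHV,YS}, suppose now that $p_e=\prod_{i\in e}W_i$ for an unknown vector $W$. We take $W\in[W_0,2W_0]^N$, where $\binom NmW_0^m=N^{a+o(1)}$. An \emph{adaptive} test may depend on $m,n,\rho,W_0$ but not on $W$. Both terms of its risk are maximized over $W$. The counting test is no longer available.

Assign the vertices independently and uniformly to three parts $\V_1,\V_2,\V_3$. For $i\in\V_1$ and $j\in\V_2$, let $Y_{ij}$ count the edges that consist of $i$, $j$ and $m-2$ vertices of $\V_3$. The \emph{spectral test} rejects when the second singular value of $Y$ exceeds $L\sqrt{d_{\max}}$, where $d_{\max}$ is the largest observed degree.

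\begin{Theorem}\label{thm:adapt}
Let $c<a-b$.
\begin{enumerate}
\item[(i)] If $c>(1+a-b)/2$, some adaptive test is asymptotically powerful.
\item[(ii)] If $c>(1+a)/2$, the spectral test is asymptotically powerful.
\item[(iii)] If $c<(1+a)/2$ and Assumption 1 holds, all efficient adaptive tests are asymptotically powerless.
\end{enumerate}
\end{Theorem}

For example, let $a=10$ and $b=4$. The statistical boundary is $c=3.5$ whether or not $W$ is known. The computational boundary is $c=5$ if $W$ is known and $c=5.5$ if it is not. Thus adaptation can be statistically free and still carry a polynomial cost for efficient tests.

\begin{proof}[Proof of Theorem \ref{thm:adapt}]
With probability $1-o(1)$, each part contains at least a quarter of $S$ and a quarter of its complement. We condition on this in (i) and (ii), taking any fixed $S$ under $H_0$.

(i) Consider sets $D$ of size $n$ with at least $n/4$ vertices in each of $\V_1$ and $\V\setminus\V_1$. Sort the edges having exactly one vertex in $\V_1$ into a $2\times2$ table. Rows record whether that vertex is in $D$, and columns record whether all the others are in $D$. The table of means has cross-ratio $1$ under $H_0$, and cross-ratio $\rho$ under $\PP_S$ when $D=S$. Every mean is at least $N^{a-b-o(1)}$, and the assumptions on $c$ give $a-b>1$. By Bernstein's inequality, with high probability all cells of all tables have relative error at most $N^{(1-a+b)/2+o(1)}=o(\rho-1)$. It suffices to reject when some cross-ratio exceeds $(1+\rho)/2$.

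(ii) Here $a>1$. Under either hypothesis, $d_{\max}$ is with high probability within a factor two of the largest expected degree $\bar d=N^{a-1+o(1)}$. The matrix Bernstein inequality \cite{Tropp} gives $\|Y-\E Y\|=O(\sqrt{\bar dL})$ with high probability. Under $H_0$, $\E Y$ has rank one. Under $\PP_S$,
\[
\E Y_{ij}=\frac{W_iW_j}{W_0^2}\big(u+v\one\{i,j\in S\}\big),\qquad u=N^{a-2+o(1)},\quad v=N^{c-2+o(1)}.
\]
The matrix $\left(\begin{smallmatrix}u+v&u\\u&u\end{smallmatrix}\right)$ has least singular value at least $v/3$. Passing to a submatrix with blocks of size $\lfloor n/4\rfloor$, we see that the second singular value of $\E Y$ is at least $N^{c-1-o(1)}$. This dominates both the noise and the threshold.

(iii) \textit{Step 1: a pair with matched degrees.}
Let $\chi_i=\theta^{-1}\one\{i\in S\}-1$. A set used as a subscript denotes a product, so $\chi_B=\prod_{i\in B}\chi_i$. Define $\Poi(f)$ using $p_e=(3W_0/2)^m$. By continuity there is $\lambda_1\in(0,\lambda)$ with
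\[
\lambda_1=\lambda\{1-\lambda_1(1/\theta-1)\}^m.
\]
Under $H_0$ take $W_i=\frac32W_0(1+\lambda_1)^{1/m}$, and under $H_1$ take $W_i=\frac32W_0(1-\lambda_1\chi_i)$. Both choices are admissible. Up to $o(1)$, the two laws are $\Poi(1+\lambda_1)$ and $\Poi(f_S)$, where
\[
f_S(e)=\prod_{i\in e}(1-\lambda_1\chi_i)+\lambda_1\prod_{i\in e}(1+\chi_i)
=1+\lambda_1+\lambda_1\sum_{B\subset e,\ |B|\ge2}\beta_{|B|}\chi_B
\]
and $\beta_j=1+(-1)^j\lambda_1^{j-1}\in[0,2]$. The terms with $|B|=1$ have cancelled.

Use the types, labels and windows from the proof of Theorem \ref{thm:main}(i), and write $\omega_i=(\tau_i,\Gamma_i)$. Split $\chi_i=\kappa_i+\widetilde\chi_i$, where $\kappa_i=|\Gamma_i|/(\theta Q)-1\in[-1,2]$ is known to the reduction. By (\ref{fourier}), $\widetilde\chi_i=\varphi_i(\xi_i)$ with $\varphi_i(z)=\sum_{\gamma\ne0}h_i(\gamma)\psi(\gamma z)$. Thus $f_S=1+\lambda_1+\lambda_1(G+H)$, where
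\[
G(e)=\sum_{B\subset e,\ |B|\ge2}\beta_{|B|}\sum_{I\subset B,\ |I|<2t}\widetilde\chi_I\kappa_{B\setminus I}
\]
and $H$ collects the terms with $|I|\ge2t$. The function $(\lambda_1/\lambda)H$ has the form required in (\ref{claim}). However, $G$ depends on $s$ and is no longer negligible.

\smallskip\noindent\textit{Step 2: a computable substitute for $G$.}
Fix $s$. Given $S$, the $\omega_i$ are independent. Write $G_1\equiv G_2$ if $\E[G_1-G_2\mid S,\omega_i]=0$ for every $i$. We construct $\widehat G\equiv G$ without using $s$.

A centered function of $\one\{i\in S\}$ is a multiple of $\chi_i$, and $\E[\chi_i\mid\kappa_i]=\kappa_i$. Hence
\[
\E[\kappa_i\mid S]=\varrho\chi_i,\qquad \E[\widetilde\chi_i\mid S]=(1-\varrho)\chi_i,\qquad \varrho=\E\kappa_i^2/\E\chi_i^2\asymp\theta.
\]
Vertices of the same type have the same label. To exploit this, define for $i\ne j$
\[
\Phi_{ij}=K^2\,\one\{\tau_i=\tau_j\}\,\frac{Q-1}{Q}\sum_{z\in\F}\varphi_i(z)\varphi_j(z).
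\]
Given $S$ and $\tau_j$, the mean of $\varphi_j(\xi_j)$ is $(1-\varrho)\chi_j$. Since $\sum_z\varphi_j(z)=0$, symmetry shows that the mean of $\varphi_j(z)$ for $z\ne\xi_j$ is $-(1-\varrho)\chi_j/(Q-1)$. Also $\tau_j$ is uniform given $S$. It follows that $\E[\Phi_{ij}\mid S,\omega_i]=(1-\varrho)\widetilde\chi_i\chi_j$, and so
\begin{equation}\label{pair}
\Phi_{ij}\equiv\widetilde\chi_i\widetilde\chi_j.
\end{equation}

For $|B|=j\ge2$ and $0\le l\le j$, let $M_{B,l}$ be the average of $(1-\varrho)^{-l}\varrho^{l-j}\widetilde\chi_I\kappa_{B\setminus I}$ over the $l$-subsets $I$ of $B$. Its mean given $(S,\omega_i)$ is $\chi_B$ if $i\notin B$, and
\[
\Big\{\frac lj\cdot\frac{\widetilde\chi_i}{1-\varrho}+\Big(1-\frac lj\Big)\frac{\kappa_i}{\varrho}\Big\}\chi_{B\setminus\{i\}}\qquad\text{if }i\in B.
\]
This is affine in $l$, so $M_{B,l}\equiv\frac l2M_{B,2}+(1-\frac l2)M_{B,0}$. Form $\widehat M_{B,2}$ from $M_{B,2}$ by replacing each product of two factors $\widetilde\chi$ with the corresponding $\Phi$. By (\ref{pair}) and conditional independence, $\widehat M_{B,2}\equiv M_{B,2}$. Therefore
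\[
\widehat G(e)=\sum_{j\ge2}\beta_j\sum_{\substack{B\subset e\\|B|=j}}\ \sum_{\substack{l\le j\\l<2t}}\binom jl(1-\varrho)^l\varrho^{j-l}
\Big\{\frac l2\widehat M_{B,2}+\Big(1-\frac l2\Big)M_{B,0}\Big\}
\]
satisfies $\widehat G\equiv G$, and it is computable from $(\omega_i)_{i\in e}$. Since $|\kappa_i|\le2$, $|\widetilde\chi_i|\le1/\theta$ and $|\Phi_{ij}|\le K^2N^{o(1)}$,
\begin{equation}\label{Gbound}
|G|+|\widehat G|\le K^2\theta^{-2t}N^{o(1)}=N^{2(1+b)\delta+o(1)}.
\end{equation}
Each term of $G$ is a product of at least two independent centered factors. So we also have $\E[\widehat G\mid\omega_i]=\E[G\mid\omega_i]=0$.

\smallskip\noindent\textit{Step 3: the reduction.}
Apply (\ref{claim}) with $f_0=1+\lambda_1+\lambda_1\widehat G$, which lies in $[1/2,2]$ for small $\delta$. Given $\omega$, the output law is $\Poi(1+\lambda_1+\lambda_1\widehat G)$ on uniform input. On LWE input it is within $o(1)$ of $\Poi(f_S+\lambda_1(\widehat G-G))$. Choose $\delta$ so small that $2c-a+4(1+b)\delta<1$. By (\ref{Gbound}), Lemma \ref{lem:deg} then applies to $\lambda_1\widehat G$, and conditionally on $S$ to $\lambda_1(\widehat G-G)$.

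Suppose that an efficient adaptive test has risk at most $1-\eta$ along a subsequence, and let $v=\Poi(1+\lambda_1)(T=1)$. On LWE input, Lemma \ref{lem:deg} shows that the mean rejection probability given $|S|=n$ is at least $v+\eta-o(1)$. On uniform input, let $\mathcal E$ be the set of $\omega$ with rejection probability above $v+\eta/8$. If $\PP(\mathcal E)\ge N^{-2}$, conditioning on $\mathcal E$ would contradict Lemma \ref{lem:deg}. Hence Lemma \ref{lem:dist} applies with $\eta/2$, contradicting Assumption 1.
\end{proof}

\section{Proofs of additional lemmas}\label{lemmas}

\begin{Lemma}\label{lem:sample}
Given a regular assignment and a trial with intensity $f$, one can sample from $\Poi(f)$ in time $N^{O(1)}$.
\end{Lemma}

\begin{proof}[Proof of Lemma \ref{lem:sample}]
Let $w_{\max}=N^{O(1)}$ bound the weight. Run the trial. For each proposed type $\tau$, select each vertex of that type with probability $1/(4N\Pi(\tau))$, and abort with the remaining probability. If the selected vertices $\bi$ form an $m$-set $e$, output it with probability $w(\bi)p_e/(w_{\max}p_{\max})$. Each $e$ is output with probability $p_ef(e)/M$, where $M=(4N)^mw_{\max}p_{\max}/m!=N^{O(1)}$. Repeat this a Poisson number of times with mean $M$.
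\end{proof}

\begin{Lemma}\label{lem:dist}
Suppose a reduction draws a setup $\omega$ without reading its input, and then generates hypergraphs in polynomial time from fresh samples. Let $\pi_0(\omega)$ and $\pi_s(\omega)$ be the rejection probabilities of an efficient test on uniform input and on LWE input with secret $s$. Suppose that for each $s$ the set $S=S(\omega,s)$ has $|S|\sim\mathrm{Bin}(N,\theta)$. Suppose also that, for a fixed $\eta>0$ and some $v=v_N$,
\[
\PP(\pi_0>v+\eta/4)=o(1/N),\qquad \E\big[\pi_s\,\big|\,|S|=n\big]\ge v+\eta\quad\text{for all }s.
\]
Then the two inputs can be distinguished with error $o(1)$ in time $N^{O(1)}$.
\end{Lemma}

\begin{proof}[Proof of Lemma \ref{lem:dist}]
Since $n=\theta N$, we have $\PP(|S|=n)=\Omega(N^{-1/2})$. Hence $\PP(\pi_s\ge v+\eta/2)=\Omega(N^{-1/2})$. Draw $N$ setups, and estimate each rejection probability from $N$ hypergraphs. Answer ``LWE'' if some estimate exceeds $v+3\eta/8$. By Hoeffding's inequality, with probability $1-o(1)$ all estimates have error less than $\eta/8$.
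\end{proof}

The next lemma combines modulus switching \cite{BV} with standard bounds for ideal lattices \cite{LPR}. Its last claim is the distance bound for number field codes \cite{Gur}.

\begin{Lemma}\label{lem:crt}
Let $\ell_1,\dots,\ell_k\equiv1\pmod{2\nu}$ be distinct primes with $\prod_u\ell_u\le q^\nu$. Let $\zeta_u$ be a root of $X^\nu+1$ modulo $\ell_u$, and let $\Lambda=(11d^5)^\nu$. In time $(\Lambda\log q)^{O(1)}$ one can list a set $\Z\subset\prod_u\F_{\ell_u}$ that does not depend on the input, and convert one sample into pairs $(\alpha_u,y_u)\in\F_{\ell_u}^r\times\F_{\ell_u}$, $u\le k$, with the following properties.
\begin{enumerate}
\item[(a)] On uniform input the pairs are independent and uniform.
\item[(b)] On LWE input the $\alpha_u$ are independent and uniform, and $(y_u-\langle\alpha_u,s(\zeta_u)\rangle)_u\in\Z$.
\item[(c)] We have $|\Z|\le\Lambda$. If two distinct elements of $\Z$ agree on a set $U$ of coordinates, then $\prod_{u\in U}\ell_u\le\Lambda$.
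\end{enumerate}
\end{Lemma}

\begin{proof}[Proof of Lemma \ref{lem:crt}]
Identify $\mathbb R[X]/(X^\nu+1)$ with Euclidean space $\mathbb R^\nu$ through coefficients, and regard $\zeta_u$ as an integer. Put
\[
g_u=\ell_u^{-1}\sum_{j=0}^{\nu-1}\zeta_u^{\nu-1-j}X^j,\qquad \mathcal L=R+\sum_u\mathbb Zg_u.
\]
Then $(X-\zeta_u)g_u\in\mathbb Z$, so $fg_u=f(\zeta_u)g_u$ modulo $R$ for $f\in R$. Hence $\mathcal L$ is an $R$-module, $\mathcal L/R\cong\prod_u\F_{\ell_u}$, and $f$ acts on coordinate $u$ as $f(\zeta_u)$. The covolume of $\mathcal L$ is $\Delta^\nu$, where $\Delta=(\prod_u\ell_u)^{-1/\nu}\ge1/q$.

If $0\ne x\in\mathcal L$, then $x,Xx,\dots,X^{\nu-1}x$ have equal length. They are linearly independent because $X^\nu+1$ is irreducible. If the class of $x$ vanishes on $U$, they lie in $R+\sum_{u\notin U}\mathbb Zg_u$. Hadamard's inequality then gives
\begin{equation}\label{norm}
\|x\|^\nu\ge\Delta^\nu\prod_{u\in U}\ell_u.
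\end{equation}
The same vectors show that all successive minima of $\mathcal L$ are equal, and by Minkowski's theorem they are at most $\sqrt\nu\Delta$. A Korkine--Zolotarev basis is computable in time $\nu^{O(\nu)}(\log q)^{O(1)}$ \cite{Kannan}. Its vectors are at most $\sqrt\nu$ times longer than the successive minima \cite{LLS}. Rounding coordinates down in this basis therefore moves a point by at most $\nu^2\Delta$. It also commutes with translations by $\mathcal L$.

Divide the $r+1$ ring elements of the sample by $q$. Add independent uniform variables on $[0,1/q)$ to their coefficients, round to $\mathcal L$, and reduce modulo $R$. A uniform element of $R/qR$ becomes a uniform element of $\mathcal L/R$. This proves (a) and the first part of (b). Each element moves by at most $2\nu^2\Delta$, and multiplication by an entry of $s$ has operator norm at most $\nu d^2$. So the error in (b) has a representative in $\mathcal L$ of length at most
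\[
\sqrt\nu\,d^2/q+2\nu^2\Delta(1+r\nu d^2)\le5d^5\Delta.
\]

Let $\Z$ consist of the classes of all lattice points in this ball. By (\ref{norm}), lattice points are at least $\Delta$ apart, so $|\Z|\le(10d^5+1)^\nu\le\Lambda$. They can be listed by a search along basis vectors inside the ball of radius $6d^5\Delta$, since rounding the segment from $0$ to any of them gives such a path. Finally, apply (\ref{norm}) to the difference of two representatives to get the second part of (c).
\end{proof}

\begin{Lemma}\label{lem:deg}
Let $\omega_1,\dots,\omega_N$ be independent and let $f\ge1/2$ be deterministic. Let $D(e)$ depend only on $(\omega_i)_{i\in e}$, with $|D|\le M\le1/2$ and $\E[D(e)\mid\omega_i]=0$ for all $e$ and $i$. Suppose that $M^2N^a\le N^{1-\epsilon}$ for a fixed $\epsilon>0$. Then, uniformly over events $\mathcal E$ of probability at least $N^{-2}$,
\[
\TV\big(\E[\Poi(f+D)\mid\mathcal E],\ \Poi(f)\big)=o(1).
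\]
\end{Lemma}

\begin{proof}[Proof of Lemma \ref{lem:deg}]
Let $D'$ be built from an independent copy $\omega'$. The second moment of the likelihood ratio is $\E[e^U\mid\omega,\omega'\in\mathcal E]$, where $U=\sum_ep_eD(e)D'(e)/f(e)$. Write $\Omega_i=(\omega_i,\omega_i')$, and define for $j<i$
\[
U_i=\E[U\mid\Omega_{\le i}]-\E[U\mid\Omega_{<i}],\qquad
U_{ij}=\E[U_i\mid\Omega_{\le j},\Omega_i]-\E[U_i\mid\Omega_{<j},\Omega_i].
\]
Since $\E[U\mid\Omega_i]=0$, both $U=\sum_iU_i$ and $U_i=\sum_{j<i}U_{ij}$ are sums of martingale differences. Only edges containing $i$ and $j$ contribute to $U_{ij}$, so $|U_{ij}|\le M^2N^{a-2+o(1)}$.

Martingale differences satisfy $\|\sum_iX_i\|_l^2\le(l-1)\sum_i\|X_i\|_l^2$ for $l\ge2$ \cite{Rio}. Using this twice gives $\|U\|_l\le lN^{-\epsilon+o(1)}$. Hence $\E\exp(N^{\epsilon/2}|U|)\le2$ for large $N$. By Jensen's inequality,
\[
\E[e^U\mid\omega,\omega'\in\mathcal E]\le(2N^4)^{N^{-\epsilon/2}}=1+o(1).\qedhere
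\]
\end{proof}

\end{document}
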